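# A Dimension-Free Berry–Esseen Theorem for Time-Inhomogeneous Contractive Markov Chains with Bounded Steps, with Applications to Averaged Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sums of 1-Lipschitz functions along a time-inhomogeneous Markov chain. Suppose that each kernel contracts the Wasserstein distance by a factor $1-\kappa$ and that each step falls in a set of diameter $s$. We prove that the standardized sum is within $Cs\kappa^{-3/2}/\sigma$ of the normal law in Kolmogorov distance, where $\sigma$ is the standard deviation of the sum and $C$ is an absolute constant. The bound is optimal up to $C$. It does not involve the dimension or diameter of the state space, and it needs no reversibility or irreducibility. We also allow the parameters to vary with time, and prove a functional central limit theorem (FCLT) for uniformly square integrable steps.

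As a consequence, consider a contractive stochastic approximation with i.i.d. data, mean-square Lipschitz updates and slowly decaying step sizes. Its averaged iterates have asymptotically Gaussian fluctuations around their mean under two moments and without differentiability. Under further assumptions, we find a sharp step size exponent above which random scaling covers the true parameter in nonsmooth problems.

## 1 Introduction

Stochastic approximation (SA) finds the root $\theta^*$ of a map $z(\theta)=\mathbb E Z(\theta,\xi)$ through the recursion

$$\theta_k=\theta_{k-1}-\eta_kZ(\theta_{k-1},\xi_k),\qquad k=1,2,\dots, \tag{1}$$

where the $\xi_k$ are i.i.d. Inference is usually based on the averaged iterates [22]. Random scaling [14] turns an FCLT for their partial sums into confidence intervals. FCLTs are known for stochastic gradient descent (SGD) [17] and Q-learning [19], and quantitative versions have appeared recently [13, 18]. The usual proofs compare (1) with a linear recursion. The nonsmooth theory of [4] likewise finds a smooth problem along an active manifold.

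Xie and Zhang [26] avoided linearization for constant step sizes. They treated (1) as a homogeneous Markov chain and deduced an FCLT from Wasserstein contraction and two moments. They asked whether decaying step sizes can be handled in the same way, through time-inhomogeneous chains. They also asked how to obtain intervals for $\theta^*$ in the presence of bias.

The first question calls for a limit theory in which the contraction may become arbitrarily weak. For contraction in total variation, this is Dobrushin's theorem [6, 24]. Cumulant and Berry–Esseen bounds are available in that setting [23, 7], and there are extensions to maximal correlation [21]. Such mixing assumptions can fail for SA, already for linear recursions with discrete noise. Under Wasserstein contraction, also called positive coarse Ricci curvature [20], dimension-free concentration inequalities are known [5, 12], but they use an upper estimate in place of the true variance. The Berry–Esseen theorem of [11] concerns stationary sequences and has a process-dependent constant. The explicit bound of [15] concerns homogeneous chains and depends on the supremum norm of the observable.

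Our main result, Theorem 2.1, is a quantitative Wasserstein version of Dobrushin's theorem for chains with bounded steps. It bounds every cumulant of the sum by the true variance and one explicit parameter. To our knowledge, the resulting dimension-free Berry–Esseen bound is new even for homogeneous chains. Theorem 2.2 gives an FCLT with second moments in place of boundedness, and answers the first question of [26]. On the second question, we show that decaying steps can make ordinary random scaling valid despite a dominant bias. This holds pointwise, for nondegenerate problems with three moments and a directional derivative with quadratic remainder. At the 95% level, the step size exponent must exceed approximately $0.853$.

Section 2 states the results for general chains. Section 3 applies them to SA, and Section 4 discusses limitations. Proofs are in the appendices.

## 2 A Framework for Time-Inhomogeneous Chains

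Let $(E,\mathsf d)$ be a complete separable metric space. Let $X_0,\dots,X_n$ be a Markov chain with a deterministic starting point and kernels $P_1,\dots,P_n$ having finite first moments. Throughout this section,

$$\mathcal W_1\big(P_k(x,\cdot),P_k(y,\cdot)\big)\le\rho_k\,\mathsf d(x,y),\qquad |f_k(x)-f_k(y)|\le\ell_k\,\mathsf d(x,y) \tag{2}$$

for all $x,y$, with positive numbers $\rho_k,\ell_k$. We study $S_k=\sum_{i\le k}f_i(X_i)$ and write $\bar F=F-\mathbb EF$.

Positive numbers $s_k$ will measure the randomness of each step. Put $\rho_{i,k}=\rho_{i+1}\cdots\rho_k$, with $\rho_{k,k}=1$, and define

$$L_k=\sum_{i=k}^n\rho_{k,i}\ell_i,\qquad R_k^2=\sum_{i=1}^k\rho_{i,k}^2s_i^2,\qquad \delta=\max_{1\le k\le n}L_kR_k. \tag{3}$$

Here $L_k$ measures the sensitivity of the remaining sum to $X_k$, and $R_k$ bounds the fluctuations of a 1-Lipschitz function of $X_k$. If $\rho_k=1-\kappa$, $\ell_k=1$ and $s_k=s$, then $\delta\le s\kappa^{-3/2}$.

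### 2.1 Berry–Esseen Theorem

For a real random variable $S$ with variance $\sigma^2>0$, let
$$\mathrm{Kol}(S)=\sup_x|\mathbb P(\bar S\le\sigma x)-\Phi(x)|,$$
where $\Phi$ is the standard normal distribution function.

**Theorem 2.1.** *Suppose that (2) holds with real-valued $f_k$, and that the support of $P_k(x,\cdot)$ has diameter at most $s_k$ for every $x$ and $k$. Let $\sigma^2=\mathrm{Var}(S_n)>0$. There is an absolute constant $C$ such that*

1. *the cumulants satisfy $|\mathrm{cum}_m(S_n)|\le m!\,(C\delta)^{m-2}\sigma^2$ for all $m\ge3$;*
2. *$\mathrm{Kol}(S_n)\le C\delta/\sigma$;*
3. *for all $x\ge0$,*
$$\mathbb P(\bar S_n\ge x)\le\exp\Big(-\frac{x^2}{2(\sigma^2+C\delta x)}\Big).$$

*The same statements hold if $R_k$ is replaced by $\min(R_k,\operatorname{diam}E)$ in the definition of $\delta$.*

No growth rate is imposed on the variance. With constant parameters, the central limit theorem holds whenever $\kappa^3\sigma^2/s^2\to\infty$, however slowly. The next result shows that this condition and the rate are both sharp.

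**Proposition 2.1.** *For every sufficiently large integer $m$ and every integer $N\ge1$, there are a chain on $\mathbb R$ and functions $f_k$ satisfying the hypotheses of Theorem 2.1 with $\rho_k=1-1/m$, $\ell_k=1$ and $s_k=2$, such that*
$$\delta\asymp m^{3/2},\qquad \sigma\asymp\delta\sqrt N,\qquad \mathrm{Kol}(S_n)\asymp N^{-1/2}.$$
*The implied constants are absolute.*

**Remark 2.1.** Give a countable space the discrete metric. If $|f_k|\le M$ and the total variation contraction factors are at most $1-\kappa$, the last sentence of Theorem 2.1 gives $\mathrm{Kol}(S_n)\le CM/(\kappa\sigma)$. Together with the variance inequality $\sigma^2\ge\frac\kappa4\sum_k\mathrm{Var}f_k(X_k)$ from [24], this recovers Dobrushin's theorem on such spaces.

**Remark 2.2.** Consider single-site Gibbs updates on $d$ sites, possibly with changing temperature, that contract the Hamming distance by $1-c/d$. For 1-Lipschitz observables, $\delta\le2(d/c)^{3/2}$. When $\sigma^2\asymp nd^2$, the error is $O(\sqrt{d/n})$, the inverse square root of the number of sweeps. Using the diameter in place of $R_k$ would give only $O(d/\sqrt n)$.

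### 2.2 Functional Central Limit Theorem

Bounded steps cannot simply be replaced by sub-Gaussian steps in Theorem 2.1. Take $\lfloor e^{a^2}\rfloor$ independent variables that equal $a$ with probability $e^{-a^2}$ and zero otherwise. As $a\to\infty$, the variance of their sum diverges, but the sum divided by $a$ has a Poisson limit. On the usual $\sqrt n$ scale, however, second moments suffice.

We now allow all objects to depend on $n$, and let the $f_k$ take values in a fixed $\mathbb R^d$. Define
$$J_k=\int\mathsf d(X_k,y)\,P_k(X_{k-1},\mathrm dy),\qquad W_n(t)=n^{-1/2}\bar S_{\lfloor nt\rfloor}.$$
We write $\Rightarrow$ for weak convergence in $D[0,1]$ and $B$ for a standard Brownian motion.

**Theorem 2.2.** *Suppose that (2) holds, that $\{J_k^2/s_k^2\}_{n,k}$ is uniformly integrable, and that*
$$\sup_{n,k}L_ks_k<\infty,\qquad\delta=o(\sqrt n).$$
*Then $(W_n)$ is tight. Every subsequential limit is a continuous centered Gaussian process with independent increments, and covariances converge along that subsequence. In particular, if $\mathrm{Cov}\,W_n(t)\to t\Sigma$ for every $t$, then $W_n\Rightarrow\Sigma^{1/2}B$.*

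The condition $\delta=o(\sqrt n)$ cannot be weakened to $\delta=O(\sqrt n)$. A counterexample is the chain of Proposition 2.1 with $N=1$ and the $f_k$ divided by $m$.

## 3 Case Studies

### 3.1 Q-Learning and Projected SGD with Bounded Noise

Consider a recursion $\theta_k=\Psi_k(\theta_{k-1},\xi_k)$ on a closed subset of a separable Banach space, with i.i.d. $\xi_k$ and deterministic $\theta_0$.

**Theorem 3.1.** *Suppose that there are $c,M>0$ such that, for all arguments,*
$$\mathbb E\|\Psi_k(\theta,\xi)-\Psi_k(\theta',\xi)\|\le(1-c\eta_k)\|\theta-\theta'\|,\qquad\|\Psi_k(\theta,\xi)-\Psi_k(\theta,\xi')\|\le M\eta_k.$$
*Suppose also that $0<c\eta_1<1$ and $0\le\eta_{k+1}^{-1}-\eta_k^{-1}\le c/2$. Let $f$ be real and 1-Lipschitz, and let $S_n=\sum_{k\le n}f(\theta_k)$ have variance $\sigma_n^2>0$. Then, with an absolute constant $C$,*
$$\mathrm{Kol}(S_n)\le\frac{CM}{c^{3/2}\sigma_n\sqrt{\eta_n}}.$$

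When $\sigma_n^2\asymp n$, the rate is $(n\eta_n)^{-1/2}$. Two examples follow.

**Q-learning.** Take synchronous tabular Q-learning with discount factor $\gamma$, rewards in $[0,1]$, initial entries in $[0,(1-\gamma)^{-1}]$, and $\eta_1\le1$. The iterates stay in this cube. The hypotheses on $\Psi_k$ hold in the supremum norm with $c=1-\gamma$ and $M=(1-\gamma)^{-1}$. For $f(Q)=Q(s,a)$ or $f(Q)=\max_aQ(s,a)$, we obtain
$$\mathrm{Kol}(S_n)\le\frac{C}{(1-\gamma)^{5/2}\sigma_n\sqrt{\eta_n}}.$$
The numbers of states and actions do not appear, and optimal actions may be tied.

**Projected SGD.** Take a closed convex constraint set in a separable Hilbert space. Suppose that the sample losses are convex and $L$-smooth, their mean is $\lambda$-strongly convex, the gradient noise is bounded by $M/2$ on the set, and $\eta_1\le1/L$. Cocoercivity of the gradients and nonexpansiveness of the projection give $c=\lambda/2$. Neither a Hessian nor strict complementarity is needed.

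### 3.2 Stochastic Approximation with Two Moments

We return to (1) in a fixed $\mathbb R^d$, with deterministic $\theta_0$. The Euclidean norm is denoted by $|\cdot|$.

**Assumption 3.1** (Contraction). *For some $\eta_*>0$, the map $\theta\mapsto\theta-\eta_*z(\theta)$ is a strict contraction in some norm.*

**Assumption 3.2** (Second moments). *We have $\mathbb E|Z(\theta^*,\xi)|^2<\infty$, and $\mathbb E|Z(\theta,\xi)-Z(\theta',\xi)|^2\le K|\theta-\theta'|^2$ for some $K$ and all $\theta,\theta'$.*

**Assumption 3.3** (Step sizes). *The step sizes are positive, $\eta_k\to0$, and $\eta_{k+1}^{-1}-\eta_k^{-1}\to0$.*

These assumptions cover the three models of [26] with decaying steps: linear SA with a Hurwitz drift, strongly convex SGD with Lipschitz gradients, and synchronous Q-learning. Rewards need only have finite variance. Every schedule $\eta_k=\eta k^{-\alpha}$ with $0<\alpha<1$ is allowed.

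To identify the limit, we use the one-sided derivative $z'(x)=\lim_{t\downarrow0}z(\theta^*+tx)/t$ when it exists for every $x$. It need not be linear. With $\Gamma=\mathrm{Cov}\,Z(\theta^*,\xi)$, let $Y$ be the stationary solution of

$$\mathrm dY_t=-z'(Y_t)\,\mathrm dt+\Gamma^{1/2}\mathrm dB_t, \tag{4}$$

and set $b=\mathbb EY_0$ and $\Sigma=\int_{\mathbb R}\mathrm{Cov}(Y_0,Y_t)\,\mathrm dt$.

**Theorem 3.2.** *Suppose Assumptions 3.1–3.3 hold, and let $W_n(t)=n^{-1/2}\sum_{k\le nt}(\theta_k-\mathbb E\theta_k)$.*

1. *The conclusions of Theorem 2.2 hold for $W_n$.*
2. *If $z'$ exists, then $W_n\Rightarrow\Sigma^{1/2}B$ and $\mathbb E\theta_k=\theta^*+b\sqrt{\eta_k}+o(\sqrt{\eta_k})$.*
3. *Suppose in addition that $|z(\theta^*+x)-z'(x)|\le K|x|^2$ and that $\eta_k=\eta k^{-\alpha}$ with $\frac12<\alpha<1$. Suppose either that $z'$ is linear, or that $\mathbb E|Z(\theta^*,\xi)|^p<\infty$ for some $p>2$ with $\alpha>\frac12+\frac1p$. Then*
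$$n^{-1/2}\sum_{k\le nt}\big(\theta_k-\theta^*-b\sqrt{\eta_k}\big)\Rightarrow\Sigma^{1/2}B(t).$$

If $z'(x)=Ax$, then $b=0$ and $\Sigma=A^{-1}\Gamma A^{-\top}$. Part 3 then gives the usual Polyak–Ruppert FCLT under two moments.

In the nonlinear case $b$ need not vanish. This $\sqrt\eta$ bias was established for constant steps in [27]. For instance, take Q-learning with one state and two actions whose rewards are i.i.d. with unit variance. Then $Y_0^{(1)}-Y_0^{(2)}$ is standard normal, and $\mathbb Ez'(Y_0)=0$ gives $b_1=b_2=\gamma/((1-\gamma)\sqrt{2\pi})$.

### 3.3 Random Scaling and the Problem-Dependent Bias

Fix $v\in\mathbb R^d$ and a critical value $q$. With $\hat\theta_n=n^{-1}\sum_{k\le n}\theta_k$, the random scaling interval is

$$I_n=\Big[v^\top\hat\theta_n\pm q\sqrt{\widehat V_n/n}\Big],\qquad\widehat V_n=\frac1{n^2}\sum_{j=1}^n\Big(\sum_{k=1}^jv^\top(\theta_k-\hat\theta_n)\Big)^2.$$

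Its nominal level is $\mathbb P(|t^*|\le q)$, where $t^*=B(1)/(\int_0^1(B(r)-rB(1))^2\mathrm dr)^{1/2}$ for a scalar $B$. Define
$$t(\alpha)=\frac{\sqrt{3(6-\alpha)(3-\alpha)}}{\alpha}.$$

**Corollary 3.1.** *Suppose Assumptions 3.1 and 3.2 hold, $z'$ exists, and $\eta_k=\eta k^{-\alpha}$ with $0<\alpha<1$.*

1. *If $v^\top b\ne0$, then $\mathbb P(v^\top\theta^*\in I_n)$ tends to $1$ when $t(\alpha)<q$ and to $0$ when $t(\alpha)>q$.*
2. *If $v^\top b=0$, $v^\top\Sigma v>0$, and the hypotheses of Theorem 3.2(3) hold, the coverage tends to the nominal level.*

The reason for part 1 is that a decaying bias bends the partial sum path, which enlarges $\widehat V_n$. At the 95% level, $q\approx6.75$, and $t(\alpha)=q$ at $\alpha_*\approx0.853>5/6$.

In Q-learning $z$ is piecewise affine, so the quadratic remainder condition is automatic. Hence, for $\alpha_*<\alpha<1$, the unmodified 95% interval is asymptotically valid in every fixed finite MDP whose rewards have three moments, provided $v^\top\Sigma v>0$. For $\alpha<\alpha_*$, its coverage of either optimal Q-value tends to zero in the two-action example above.

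## 4 Conclusion

For time-inhomogeneous Wasserstein contractive chains with bounded steps, the ratio $\delta/\sigma$ controls Gaussian approximation at the optimal rate. With uniformly square integrable steps, the same parameter gives an FCLT that applies to SA without linearization.

There are several limitations. The Berry–Esseen bounds are centered at the mean and use the true variance, so they are not by themselves coverage bounds for $\theta^*$. Their optimality is proved over the class of chains, and smooth SA problems may have faster rates. Corollary 3.1 is pointwise in the problem, and in its first case the interval has length of order $n^{-\alpha/2}$. We do not prove a Berry–Esseen bound for unbounded steps.

## A Missing Proofs

Write $\mathbb E_k$ for conditional expectation given the path up to time $k$. Optimal couplings can be selected measurably [25, Corollary 5.22]. Applying them successively, we couple two copies of the chain started from $x,y$ at time $i$ so that

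$$\mathbb E\,\mathsf d(X_k,X_k')\le\rho_{i,k}\,\mathsf d(x,y)\qquad\text{for all }k\ge i. \tag{5}$$

Set $f_0=0$, $\ell_0=0$ and $L_0=\rho_1L_1$. By (5), the function
$$g_k(x)=\mathbb E\Big[\sum_{i\ge k}f_i(X_i)\,\Big|\,X_k=x\Big]$$
is $L_k$-Lipschitz. We use the times $0=t_0<\dots<t_N=n$ from Lemma B.1.

### A.1 Proof of Theorem 2.1

As in [23, 7], the aim is to control the logarithm of the moment generating function on a complex disc. We construct this logarithm by a backward recursion on Hölder functions, and then show that its size is controlled by the true variance.

We prove the stronger version, with $R_k$ replaced by $\min(R_k,\operatorname{diam}E)$. By scaling the $f_k$, assume $\delta=1$. The letter $C$ denotes absolute constants that do not depend on the small number $\epsilon$ chosen below.

**Step 1: block martingale.** Define
$$H_j=\sum_{t_{j-1}<k<t_j}f_k(X_k)+g_{t_j}(X_{t_j}),\qquad D_j=H_j-\mathbb E_{t_{j-1}}H_j.$$
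Since $\mathbb E_{t_{j-1}}H_j=(g_{t_{j-1}}-f_{t_{j-1}})(X_{t_{j-1}})$, we have
$$\bar S_n=\sum_{j=1}^ND_j,\qquad\sigma^2=\sum_{j=1}^N\mathbb ED_j^2.$$

Let $\mathsf d_j=L_{t_j}\mathsf d$, and let $K_j$ be the transition operator from time $t_{j-1}$ to $t_j$. Start two coupled copies from $x,y$ at time $t_{j-1}$, and put $r=\mathsf d_{j-1}(x,y)$. Then (5) gives $\mathbb E|H_j-H_j'|\le r$. Together with Lemma B.1, this yields

$$\mathbb E|D_j-D_j'|\le2r\quad(j\le N),\qquad\mathbb E\,\mathsf d_j(X_{t_j},X'_{t_j})\le r/4\quad(j<N). \tag{6}$$

Let $\|\cdot\|_*$ be the seminorm of Lemma B.2. From every starting point at time $t_{j-1}$, Lemmas B.1 and B.2 give

$$\|D_j\|_*\le\sum_{t_{j-1}<k<t_j}\ell_kR_k+L_{t_j}R_{t_j}\le4. \tag{7}$$

**Step 2: Hölder functions.** For $\psi:E\to\mathbb C$, set
$$[\psi]_j=\sup_{x\ne y}\frac{|\psi(x)-\psi(y)|}{\mathsf d_j(x,y)^{1/2}}.$$
We claim that

$$[K_j\psi]_{j-1}\le\tfrac12[\psi]_j\quad(j<N),\qquad\|\psi(X_{t_j})\|_*\le3[\psi]_j, \tag{8}$$

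where the second bound holds from any earlier starting time and point. The first bound follows from (6) and Jensen's inequality.

For the second, let $\psi$ be real with $[\psi]_j=a$, and put $\tilde\psi(x)=\inf_y\{\psi(y)+a\,\mathsf d_j(x,y)\}$. This function is $a$-Lipschitz for $\mathsf d_j$, and
$$0\le\psi-\tilde\psi\le a\sup_{u\ge0}(\sqrt u-u)=a/4.$$
Lemma B.2 gives $\|\psi(X_{t_j})\|_*\le5a/4$. Treating real and imaginary parts separately proves (8).

**Step 3: a zero-free disc.** Fix $\zeta\in\mathbb C$ with $|\zeta|\le\epsilon$. We construct functions $\psi_N,\dots,\psi_0$ such that

$$e^{\psi_j(x)}=\mathbb E\big[e^{\zeta(D_{j+1}+\dots+D_N)}\mid X_{t_j}=x\big],\qquad[\psi_j]_j\le\epsilon. \tag{9}$$

Take $\psi_N=0$. Given $\psi_j$, put
$$\Delta_j=\psi_j(X_{t_j})-K_j\psi_j(X_{t_{j-1}}),\qquad F_j=\zeta D_j+\Delta_j.$$
Write $\mathbb E^x$ for the chain started from $x$ at time $t_{j-1}$. Then $\mathbb E^xF_j=0$, and $\|F_j\|_*\le7\epsilon$ by (7) and (8).

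Let $\chi(w)=e^w-1-w$. For small $\epsilon$, Lemma B.2 gives
$$|\mathbb E^x\chi(F_j)|\le\mathbb E^x|F_j|^2e^{|F_j|}\le C\,\mathbb E^x|F_j|^2\le C\epsilon^2\le\tfrac12.$$
Using the principal logarithm, define
$$h_{j-1}(x)=\log\big(1+\mathbb E^x\chi(F_j)\big),\qquad\psi_{j-1}=K_j\psi_j+h_{j-1}.$$
Then $e^{\psi_{j-1}(x)}=\mathbb E^xe^{\zeta D_j+\psi_j(X_{t_j})}$, which gives the identity in (9). Also,

$$|h_{j-1}(x)|\le C\,\mathbb E^x|F_j|^2\le C\epsilon^2. \tag{10}$$

To estimate $[h_{j-1}]_{j-1}$, use the coupling in (6) and put $U=|F_j|+|F_j'|$. We have
$$|\chi(F_j)-\chi(F_j')|\le|F_j-F_j'|\,Ue^U.$$
The exponential moment in Lemma B.2 gives $\|Ue^U\|_{L^4}\le C\epsilon$ for small $\epsilon$.

Centering does not increase an $L^2$ norm. Hence (6) and $[\psi_j]_j\le\epsilon$ give $\|\Delta_j-\Delta_j'\|_{L^2}\le\epsilon\sqrt r$. This also holds for $j=N$, since $\Delta_N=0$. By Hölder's inequality, (6) and (7),
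$$\mathbb E|D_j-D_j'|Ue^U\le\big\||D_j-D_j'|^{1/2}\big\|_{L^2}\,\big\|(|D_j|+|D_j'|)^{1/2}\big\|_{L^4}\,\|Ue^U\|_{L^4}\le C\epsilon\sqrt r.$$
Thus $\mathbb E|\chi(F_j)-\chi(F_j')|\le C\epsilon^2\sqrt r$. Since $w\mapsto\log(1+w)$ is 2-Lipschitz on $|w|\le\frac12$,

$$[h_{j-1}]_{j-1}\le C\epsilon^2. \tag{11}$$

By (8), or because $\psi_N=0$ when $j=N$, we obtain $[\psi_{j-1}]_{j-1}\le\epsilon/2+C\epsilon^2\le\epsilon$. This completes the induction.

**Step 4: the true variance.** Put $\mu_j=\mathbb E|h_j(X_{t_j})|$ and $\mu=\sum_{j=0}^{N-1}\mu_j$. These are finite by (10). The recursion for $\psi_j$ telescopes to

$$\sum_{j=1}^N\Delta_j=\sum_{j=0}^{N-1}h_j(X_{t_j})-\psi_0(X_0).$$

The $\Delta_j$ are martingale differences. Taking expectations gives $|\psi_0(X_0)|\le\mu$. Their orthogonality and (10) give

$$\mu\le C\epsilon^2\sigma^2+C\sum_j\mathbb E|\Delta_j|^2=C\epsilon^2\sigma^2+C\,\mathrm{Var}\Big(\sum_{j<N}h_j(X_{t_j})\Big), \tag{12}$$

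where $\mathrm{Var}F=\mathbb E|\bar F|^2$ for complex $F$.

For $i\le j<N$, let $h_{ij}=K_{i+1}\cdots K_jh_j$, with $h_{jj}=h_j$. By (8), (11) and Jensen's inequality, the original chain satisfies
$$\|h_{ij}(X_{t_i})\|_*\le C\epsilon^22^{i-j},\qquad\mathbb E|h_{ij}(X_{t_i})|\le\mu_j.$$
The first inequality of Lemma B.2(2) now gives $\mathrm{Var}\,h_{ij}(X_{t_i})\le C\epsilon^22^{i-j}\mu_j$. By the Markov property and Cauchy–Schwarz,
$$\big|\mathrm{Cov}\big(h_i(X_{t_i}),h_j(X_{t_j})\big)\big|=\big|\mathrm{Cov}\big(h_{ii}(X_{t_i}),h_{ij}(X_{t_i})\big)\big|\le C\epsilon^22^{(i-j)/2}\sqrt{\mu_i\mu_j}.$$
Summing and using $2\sqrt{\mu_i\mu_j}\le\mu_i+\mu_j$, we bound the variance in (12) by $C\epsilon^2\mu$.

Fix an absolute $\epsilon$ small enough for Step 3 and for this term to be absorbed into the left side of (12). Then $\mu\le C\epsilon^2\sigma^2$.

**Step 5: conclusions.** By Lemma B.2, $S_n$ is bounded, so $\zeta\mapsto\mathbb Ee^{\zeta\bar S_n}$ is entire. By (9), it has no zeros in $|\zeta|\le\epsilon$. Its holomorphic logarithm $\Lambda$, with $\Lambda(0)=0$, satisfies
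$$\operatorname{Re}\Lambda(\zeta)=\operatorname{Re}\psi_0(X_0)\le C\epsilon^2\sigma^2.$$
Carathéodory's coefficient inequality gives $|\Lambda^{(m)}(0)|/m!\le2C\epsilon^{2-m}\sigma^2$. This proves part 1.

Undo the scaling, and write $a=C\delta$ with the constant from part 1. For $|t|\le\sigma/(8a)$, the cumulant series gives
$$\big|\Lambda(\mathrm it/\sigma)+t^2/2\big|\le2a|t|^3/\sigma\le t^2/4.$$
Therefore $|\mathbb Ee^{\mathrm it\bar S_n/\sigma}-e^{-t^2/2}|\le(2a/\sigma)|t|^3e^{-t^2/4}$ on this range. Esseen's smoothing inequality proves part 2.

For $0\le u<1/(2a)$, the same series gives
$$\log\mathbb Ee^{u\bar S_n}\le\frac{\sigma^2u^2}2\cdot\frac{1+au}{1-au}\le\frac{\sigma^2u^2}{2(1-2au)}.$$
Markov's inequality with $u=x/(\sigma^2+2ax)$ proves part 3. ∎

### A.2 Proof of Proposition 2.1

Put $\rho=1-1/m$ and run $N$ cycles of $2m$ steps. In each cycle:

- the first step replaces the state by a fresh uniform sign;
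- each of the next $m-1$ steps maps $x$ to $\rho x$ plus a fresh uniform sign;
- each of the last $m$ steps maps $x$ to $\rho x$.

Take $f_k(x)=x_+$ during the last $m$ steps of each cycle, and $f_k=0$ otherwise. The hypotheses hold with the stated parameters. We have $\delta\le2m^{3/2}$ and $L_mR_m\asymp m^{3/2}$.

The cycle sums are independent copies of $c_m(V_m)_+$. Here $c_m\asymp m^{3/2}$, and $V_m$ is a weighted sum of signs with unit variance and weights of order $m^{-1/2}$. As $m\to\infty$, $V_m$ converges to a standard normal $G$ in distribution, and all its moments stay bounded. Hence $\sigma\asymp\delta\sqrt N$, and the standardized cycle sums have bounded fourth moments. Their skewness $\gamma_m$ converges to that of $G_+$, which is positive.

Choose a Schwartz function $\varphi$ with $\mathbb E\varphi'''(G)\ne0$. Lindeberg replacement, with Taylor expansion through third order, gives uniformly in large $m$
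$$\mathbb E\varphi(\bar S_n/\sigma)-\mathbb E\varphi(G)=\frac{\gamma_m}{6\sqrt N}\mathbb E\varphi'''(G)+O(1/N).$$
The left side is at most $\mathrm{Kol}(S_n)\int|\varphi'|$ in absolute value. This proves the lower bound for $N\ge N_0$, with $N_0$ absolute. For $N<N_0$, use the atom $\mathbb P(S_n=0)\ge2^{-N}$. The upper bound is Theorem 2.1. ∎

### A.3 Proof of Theorem 2.2

We use the classical method of asymptotically independent increments [1, Section 19].

**Tightness of the martingale.** The increments of $M_k=\mathbb E_k\bar S_n$ are $g_k(X_k)-\mathbb E_{k-1}g_k(X_k)$. They are bounded in norm by $L_kJ_k\le CJ_k/s_k$. By Lemma B.3, the variables
$$\frac1{l-i}\max_{i\le k\le l}|M_k-M_i|^2,\qquad0\le i<l\le n,$$
are uniformly integrable.

Divide $[0,1]$ into intervals of length $h$. As $n\to\infty$ and then $h\to0$, the probability that $M_{\lfloor nt\rfloor}/\sqrt n$ oscillates by more than a fixed amount on a given interval is $o(h)$, uniformly over the intervals. A union bound proves tightness and continuity of all limits.

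**The remainder.** Put
$$U_j=\sum_{t_{j-1}<i<t_j}\big|\overline{f_i(X_i)}\big|+\big|\overline{g_{t_j}(X_{t_j})}\big|,\qquad U_j^*=\max_k\mathbb E_kU_j,\qquad r_j=\max_{t_{j-1}<i\le t_j}L_iR_i.$$
For $t_{j-1}\le k<t_j$, we have $|M_k-\bar S_k|\le U_j^*$. Also $M_n=\bar S_n$.

By Lemma B.1, $U_j/r_j$ is a nonnegative combination, with total weight at most 4, of variables $|\overline{g(X_i)}|/R_i$ with $g$ 1-Lipschitz. Lemma B.3 shows that the $(U_j^*/r_j)^2$ are uniformly integrable.

Next,
$$(L_iR_i)^2=\sum_{l\le i}(\rho_{l,i}L_i/L_l)^2(L_ls_l)^2.$$
If $l$ lies in block $j'$ and $i$ in block $j$, Lemma B.1 gives $\rho_{l,i}L_i/L_l\le4^{-(j-j'-1)_+}$. Hence $\sum_jr_j^2\le Cn$, while $\max_jr_j=\delta=o(\sqrt n)$. For every $\epsilon>0$,
$$\mathbb E\max_k|M_k-\bar S_k|^2\le\epsilon^2n+\sum_j\mathbb E\big[(U_j^*)^2;\,U_j^*>\epsilon\sqrt n\big]=\epsilon^2n+o(n).$$
So $W_n$ is tight with continuous limits, and $\sup_t|W_n(t)|^2$ is uniformly integrable.

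**Independent increments.** Fix $0<t<t'$ and $u\in\mathbb R^d$, and put $k=\lfloor nt\rfloor$. By (5), the function
$$\phi(x)=\mathbb E\big[e^{\mathrm iu^\top(W_n(t')-W_n(t))}\mid X_k=x\big]$$
is $|u|L_k/\sqrt n$-Lipschitz. Lemma B.3 gives $\mathrm{Var}\,\phi(X_k)\le C|u|^2\delta^2/n\to0$. In every limit, the increment over $[t,t']$ is therefore independent of the past.

A continuous process with independent increments that starts at zero is Gaussian [3, Chapter VIII]. Uniform integrability gives convergence of the first two moments. ∎

### A.4 Proof of Theorem 3.1

Take $\rho_k=1-c\eta_k$, $\ell_k=1$ and $s_k=M\eta_k$. Backward induction gives $L_k\le2/(c\eta_k)$, because
$$1+(1-c\eta_{k+1})\frac2{c\eta_{k+1}}=\frac2{c\eta_{k+1}}-1\le\frac2{c\eta_k}.$$
The step size condition also implies $(1-c\eta_k)\eta_{k-1}\le\eta_k$. Forward induction therefore gives
$$R_k^2\le(1-c\eta_k)M^2\eta_k/c+M^2\eta_k^2=M^2\eta_k/c.$$
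Thus $\delta\le2Mc^{-3/2}\eta_n^{-1/2}$, and Theorem 2.1 applies. ∎

### A.5 Proof of Theorem 3.2

Constants may now depend on the problem. Use the norm and parameters of Lemma B.4, and write $x_k=\theta_k-\theta^*$.

**Part 1.** Lemma B.4 gives the required uniform integrability, together with $L_ks_k\le C$ and $\delta\le C\max_{k\le n}\eta_k^{-1/2}$. Assumption 3.3 implies $\eta_k^{-1}=o(k)$. Hence $\delta=o(\sqrt n)$, and Theorem 2.2 applies.

**Part 2.** Since $z$ is Lipschitz, the limit defining $z'$ is uniform on the unit sphere. The map $z'$ is positively homogeneous and inherits the contraction bound (14). Two solutions of (4) driven by the same Brownian motion therefore approach each other at rate $e^{-2ct}$. Consequently, (4) has a unique invariant law, and this law has two moments.

Write

$$x_k=x_{k-1}-\eta_kz'(x_{k-1})+\eta_k(\varepsilon_k+m_k+r_k), \tag{13}$$

where $\varepsilon_k=-Z(\theta^*,\xi_k)$ and $r_k=z'(x_{k-1})-z(\theta_{k-1})$. The remaining term $m_k$ is a martingale difference with $\mathbb E|m_k|^2=O(\eta_k)$. For every $\epsilon>0$, we have $|r_k|\le\epsilon|x_{k-1}|+C_\epsilon|x_{k-1}|^2$. Thus $\mathbb E|r_k|=o(\sqrt{\eta_k})$.

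We use the standard local diffusion scaling [16]. Set $Y^k_t=x_{k+\lfloor t/\eta_k\rfloor}/\sqrt{\eta_k}$ for $|t|\le T$. On this window, $\eta_i/\eta_k\to1$ uniformly. By (13) and Doob's inequality,
$$Y_t^k=Y_{-T}^k-\int_{-T}^tz'(Y_u^k)\,\mathrm du+N_t^k+o_{\mathbb P}(1)$$
uniformly in $t$. Here $N^k$ is $\sqrt{\eta_k}$ times the partial sum of the $\varepsilon_i$ over the window. It is independent of $Y^k_{-T}$, and by Donsker's theorem it converges to a Brownian motion with covariance $\Gamma$.

By Lemma B.4, $\limsup_k\mathbb E|Y_{-T}^k|^2$ is bounded independently of $T$. Gronwall's inequality shows that $(Y^k)$ is tight and that every limit solves (4) on $[-T,T]$. Letting $T\to\infty$ and using contraction, we find that the finite-dimensional laws of $Y^k$ converge to those of the stationary process $Y$.

Boundedness in $L^2$ gives $\mathbb Ex_k/\sqrt{\eta_k}\to b$. Lemma B.3 and $R_k^2\le C\eta_k$ give convergence of the covariances.

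It remains to sum these covariances. For $j\ge k$, the function $\mathbb E[\theta_j\mid\theta_k=\cdot\,]$ is $\rho_{k,j}$-Lipschitz. Lemma B.3 gives
$$|\mathrm{Cov}(\theta_k,\theta_j)|\le C\eta_k\rho_{k,j}.$$
The sums $\sum_{k<j\le n}\mathrm{Cov}(\theta_k,\theta_j)$ are therefore uniformly bounded. With $k'=k+\lfloor T/\eta_k\rfloor$, the terms with $j\ge k'$ contribute at most $C\eta_k\rho_{k,k'}/\eta_{k'}\le Ce^{-cT/2}$ for large $k$.

By dominated convergence, these sums tend to $\int_0^\infty\mathrm{Cov}(Y_0,Y_t)\,\mathrm dt$ whenever $k\to\infty$ with $k\le(1-\epsilon)n$. The diagonal terms are $O(\eta_k)$. Averaging over $k$ gives $n^{-1}\mathrm{Cov}(\sum_{k\le n}\theta_k)\to\Sigma$. Part 1 now proves $W_n\Rightarrow\Sigma^{1/2}B$.

**Part 3.** It suffices to show
$$\sum_{k\le n}(\mathbb Ex_k-b\sqrt{\eta_k})=o(\sqrt n).$$
The quadratic remainder gives $\mathbb E|r_k|=O(\eta_k)$. If $z'$ is linear, then $b=0$, and (13) gives $\|\mathbb Ex_k\|\le(1-c\eta_k)\|\mathbb Ex_{k-1}\|+C\eta_k^2$ for large $k$. By (15), $\mathbb Ex_k=O(\eta_k)$, which suffices since $\alpha>1/2$.

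In the other case we use the following theorem [8, 9]. Centered i.i.d. vectors $\varepsilon_k$ with covariance $\Gamma$ and $p>2$ moments can be coupled with i.i.d. $G_k\sim\mathcal N(0,\Gamma)$ so that $\sum_{i\le k}(\varepsilon_i-G_i)=o(k^{1/p})$ almost surely.

Put $\tau_k=\sum_{i\le k}\eta_i$. Enlarge the probability space so that $G_k=\eta_k^{-1/2}\Gamma^{1/2}(B_{\tau_k}-B_{\tau_{k-1}})$, where $B$ drives the stationary process $Y$. Set $u_k=\sqrt{\eta_k}\,Y_{\tau_k}$. Integrating (4) over one step and using homogeneity gives
$$u_k=u_{k-1}-\eta_kz'(u_{k-1})+\eta_k(G_k+\tilde r_k),\qquad\mathbb E|\tilde r_k|\le C\Big(\eta_k+\frac1{k\sqrt{\eta_k}}\Big).$$

Starting from $w_{k_0}=0$ at a large fixed $k_0$, define
$$w_k=(1-\eta_k)w_{k-1}+\eta_k(\varepsilon_k-G_k+m_k).$$
The weights $\eta_i\prod_{i<l\le k}(1-\eta_l)$ increase in $i\ge k_0$. By summation by parts, the contribution of $\varepsilon_i-G_i$ to $w_k$ is $O(\eta_kk^{1/p})$ almost surely. By (15), the contribution of the $m_i$ has second moment $O(\eta_k^2)$.

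For $e_k=x_k-u_k-w_k$, compare $x_{k-1}$ with $u_{k-1}+w_{k-1}$. Contraction and the Lipschitz property of $z'$ give the pathwise bound
$$\|e_k\|\le(1-c\eta_k)\|e_{k-1}\|+C\eta_k\big(|w_{k-1}|+|r_k|+|\tilde r_k|\big).$$
Iterating and using $L_k\eta_k\le C$, we obtain
$$\sum_{k\le n}|x_k-u_k|=O_{\mathbb P}\big(n^{1-\alpha+1/p}+n^{\alpha/2}\big)=o_{\mathbb P}(\sqrt n).$$

Both $\sum_{k\le n}x_k$ and $\sum_{k\le n}u_k$ have variance $O(n)$. For the latter, use $|\mathrm{Cov}(u_k,u_j)|\le C\eta_ke^{-2c(\tau_j-\tau_k)}$ for $j\ge k$. So $n^{-1/2}\sum_{k\le n}(x_k-u_k)$ has bounded variance and tends to zero in probability. Its mean must then tend to zero. Since $\mathbb Eu_k=b\sqrt{\eta_k}$, the claim follows. ∎

### A.6 Proof of Corollary 3.1

The interval covers $v^\top\theta^*$ exactly when $|T_n|\le q$, where $T_n=\sqrt n\,v^\top(\hat\theta_n-\theta^*)/\widehat V_n^{1/2}$. Part 2 follows from Theorem 3.2(3) and the continuous mapping theorem.

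For part 1, Theorem 3.2(2) gives, uniformly in $r\in[0,1]$ and in probability,
$$n^{\alpha/2-1}\sum_{k\le nr}v^\top(\theta_k-\theta^*)\to\frac{\sqrt\eta\,v^\top b}{1-\alpha/2}\,r^{1-\alpha/2}.$$
Since $T_n^2$ is invariant under rescaling of this path,
$$T_n^{-2}\to\int_0^1(r^{1-\alpha/2}-r)^2\,\mathrm dr=\frac{\alpha^2}{3(6-\alpha)(3-\alpha)}$$
in probability. Hence $|T_n|\to t(\alpha)$. ∎

## B Auxiliary Lemmas

**Lemma B.1.** *We have $\rho_{i,k}L_k\le L_i$ for all $i\le k$. Moreover, there are times $0=t_0<\dots<t_N=n$ such that*
$$\rho_{t_{j-1},t_j}L_{t_j}\le\tfrac14L_{t_{j-1}}\quad(j<N),\qquad\sum_{t_{j-1}<k<t_j}\frac{\ell_k}{L_k}\le3\quad(j\le N).$$

*Proof.* The identity $L_l=\ell_l+\rho_{l+1}L_{l+1}$ gives
$$\frac{\rho_{i,k}L_k}{L_i}=\prod_{l=i}^{k-1}\Big(1-\frac{\ell_l}{L_l}\Big)\le1.$$
With $i=t_{j-1}$, let $t_j$ be the first $k$ at which this product is at most $1/4$, or $n$ if there is none. The product at $k=t_j-1$ exceeds $1/4$. Hence $\sum_{l=t_{j-1}}^{t_j-2}\ell_l/L_l\le\log4$. The one remaining term is at most 1. ∎

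Consider the chain started from any point at any time $i$. For an integrable complex function $F$ of its path, define the martingale BMO seminorm
$$\|F\|_*=\max_{i<k\le n}\big\|\mathbb E_k|F-\mathbb E_{k-1}F|\big\|_{L^\infty}.$$
Part 2 below is a form of the John–Nirenberg inequality [10].

**Lemma B.2.**

1. *Under the hypotheses of Theorem 2.1, let $g$ be real and 1-Lipschitz. Then $g(X_k)$ is bounded, and $\|g(X_k)\|_*\le\min(R_k,\operatorname{diam}E)$.*
2. *If $\mathbb EF=0$ and $\|F\|_*\le\beta$ with $\beta>0$, then, with an absolute constant $C$,*
$$\mathbb E|F|^2\le C\beta\,\mathbb E|F|,\qquad\mathbb E|F|^2e^{|F|/(4\beta)}\le C\,\mathbb E|F|^2,\qquad\mathbb Ee^{|F|/(4\beta)}\le C.$$

*Proof.* By (5), the $l$-th increment of the martingale $\mathbb E_lg(X_k)$ is bounded by $\rho_{l,k}s_l$. Conditional orthogonality and Cauchy–Schwarz give the bound $R_k$. The diameter bound is immediate.

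For part 2, put $F^*=\max_k|\mathbb E_kF|$. Fix $u\ge0$, and let $\tau$ be the first $k$ with $|\mathbb E_kF|>u$. On $\{\tau=k\}$, the event $F^*>u+2\beta$ requires
$$\max_{l\ge k}|\mathbb E_lF-\mathbb E_{k-1}F|>2\beta.$$
By Doob's inequality, this has conditional probability at most $1/2$ given the path up to time $k$. Hence $\mathbb P(F^*>u+2\beta)\le\frac12\mathbb P(F^*>u)$.

Iterate from $u=\beta$ and apply Doob's inequality once more. For every integer $m\ge0$,
$$\mathbb P\big(|F|>(2m+1)\beta\big)\le2^{-m}\min\Big\{1,\frac{\mathbb E|F|}\beta,\frac{\mathbb E|F|^2}{\beta^2}\Big\}.$$
The three estimates are immediate on $\{|F|\le\beta\}$. On the complement, sum over the sets $\{(2m+1)\beta<|F|\le(2m+3)\beta\}$ and use $e^{1/2}<2$. ∎

**Lemma B.3.** *Suppose that $\{J_k^2/s_k^2\}_{n,k}$ is uniformly integrable. Consider all martingales $M$ in a fixed Euclidean space with $M_0=0$ and $|M_k-M_{k-1}|\le c_kJ_k/s_k$, where the $c_k$ are deterministic and $\sum c_k^2\le1$.*

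1. *The variables $\max_k|M_k|^2$ are uniformly integrable.*
2. *The variables $|\overline{g(X_k)}|^2/R_k^2$, with $g$ 1-Lipschitz, are uniformly integrable.*

*Uniform integrability of squares is also preserved by convex combinations and by the map $F\mapsto\max_k\mathbb E_k|F|$.*

*Proof.* A family has uniformly integrable squares if and only if, for every $\epsilon>0$, it lies within $L^2$ distance $\epsilon$ of a family bounded in $L^4$. The last assertion follows from the triangle inequality and Doob's inequalities.

For part 1, split each increment according to whether $J_k\le as_k$, and center both pieces conditionally. By Burkholder's inequality, the maximum of the first martingale has $L^4$ norm at most $Ca$. By Doob's inequality, the maximum of the second has squared $L^2$ norm at most
$$4\sup_{n,k}\mathbb E\big[J_k^2/s_k^2;\,J_k>as_k\big],$$
which tends to zero as $a\to\infty$.

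For part 2, the $i$-th increment of $\mathbb E_i\overline{g(X_k)}$ is bounded by $\rho_{i,k}J_i$. Apply part 1 with $c_i=\rho_{i,k}s_i/R_k$. ∎

**Lemma B.4.** *Suppose Assumptions 3.1–3.3 hold. There are a norm $\|\cdot\|\ge|\cdot|$ and $c>0$ such that*

$$\|\theta-\theta'-\eta(z(\theta)-z(\theta'))\|\le(1-2c\eta)\|\theta-\theta'\|\qquad(0\le\eta\le\eta_*). \tag{14}$$

*In this norm, (2) holds for $f_k(\theta)=\theta$ with $\ell_k=1$ and finite $\rho_k$, where $\rho_k=1-c\eta_k$ for large $k$. With $s_k=\eta_k$, the family $\{J_k^2/s_k^2\}$ is uniformly integrable, and uniformly in $k\le n$,*
$$L_k\le C/\eta_k,\qquad R_k^2\le C\eta_k,\qquad\mathbb E\|\theta_k-\theta^*\|^2\le C\eta_k.$$

*Proof.* We smooth the norm, in the spirit of [2]. Take a finite net $\{a_i\}$ of the dual unit sphere and a large even integer $r$. The norm $(\sum_i|a_i^\top x|^r)^{1/r}$ approximates the norm of Assumption 3.1 within a factor arbitrarily close to 1. Strict contraction is therefore preserved. Rescale the new norm to dominate $|\cdot|$. Convexity in $\eta$ then gives (14).

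The 2-smoothness of $\ell_r$ gives $\mathbb E\|x+V\|^2\le\|x\|^2+(r-1)\mathbb E\|V\|^2$ for centered $V$. Driving two copies of (1) with the same sample thus multiplies their squared distance, in expectation, by at most
$$(1-2c\eta_k)^2+C\eta_k^2\le(1-c\eta_k)^2$$
for large $k$. The finitely many earlier factors are finite by Assumption 3.2. The same inequality gives, for large $k$,
$$\mathbb E\|\theta_k-\theta^*\|^2\le(1-c\eta_k)\mathbb E\|\theta_{k-1}-\theta^*\|^2+C\eta_k^2.$$

Assumption 3.3 implies $\eta_{k-1}/\eta_k=1+o(\eta_k)$. By induction, for any $a,c'>0$ and any nonnegative sequence $(y_k)$,

$$y_k\le(1-c'\eta_k)y_{k-1}+C\eta_k^{a+1}\ \text{ for large }k\quad\Longrightarrow\quad y_k=O(\eta_k^a). \tag{15}$$

This proves the bounds on $R_k^2$ and on the mean squared error. The backward induction of Section A.4 bounds $L_k$ for large $k$, and the finitely many remaining indices only change the constant.

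Finally, $Z(\theta_{k-1},\xi_k)-Z(\theta^*,\xi_k)\to0$ in $L^2$. Hence the variables $V_k=\|Z(\theta_{k-1},\xi_k)\|$ have uniformly integrable squares. Since $J_k/\eta_k\le V_k+\mathbb E_{k-1}V_k$, so do the $J_k/s_k$. ∎
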